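\documentclass[a4paper]{article}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[fleqn]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\T}{\mathcal{T}}
\newcommand{\hZ}{\hat{Z}}
\newcommand{\re}{\operatorname{Re}}
\begin{document}
\title{Identifiability of filtered shot-noise processes on trees\\ and applications to passive dendrites}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The membrane potential of a neuron is shot noise filtered by a dendritic tree, and it is usually recorded at a single point. When the noise is additive, different trees can produce identical statistics. We prove that the multiplicative noise of synaptic conductances removes this ambiguity. Our model is a passive tree of arbitrary shape and taper, with a uniform membrane time constant and finitely many synapses. The kernels are positive, analytic in a sector and exponentially decaying, and the reversal potentials differ from rest. The input is unobserved and Poisson, with bounded time-varying rates that are all positive on a common set of positive measure. We show that the joint cumulants of the somatic potential determine the number of synapses, their reversal potentials and their rates, as well as their kernels and transfer impedances up to one scale factor. Among neurons with a synapse at every dendritic tip, the cumulants determine the entire tree and the position of every synapse, up to the same factor. The tree need not be generic, and all conclusions except the one on rates extend to a class of correlated inputs. For a standard cylinder model with a given branching pattern and parameters in a compact box, finitely many cumulants suffice, and $N$ noisy traces give an error of order $N^{-1/2}$ at almost every parameter value.
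\end{abstract}

\section{Introduction}

We study the inverse problem for shot noise that enters a branched cable as a conductance. The question is how much of a neuron, and of the activity that drives it, can be read from the fluctuations of its somatic potential. For an isopotential membrane the forward problem has exact solutions. Moments were first computed for exponential kernels and constant rate \citep{wolff}. Brigham and Destexhe \citep{brigham} obtained all joint cumulants, for arbitrary kernels and variable rate, by treating the potential as a transformation of a Poisson point process (PPP). Later work gave closed forms \citep{privault} and included synchronous input \citep{becker}. Ref.~\citep{brigham} also estimates the rate from a few traces, for one synapse type with known kernel, reversal potential and membrane parameters. Related methods for extracting conductances from voltage noise likewise use a single compartment \citep{rudolph,pospischil}.

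Most synapses, however, lie on dendrites, which distort their signals \citep{spruston}. Voltage clamp protocols have been designed to recover effective or local conductances despite this distortion \citep{li,wang}. For the tree itself there is a classical obstruction: in linear cable theory, suitably matched branches act on the soma exactly as one cylinder \citep{rall62}. Uniqueness theorems for arbitrary trees accordingly use controlled sources and measurements at all tips, or all but one \citep{belishev,yurko,avdoninkurasov,avdoninbell}. This remains so in a recent result for a nonlinear equation \citep{avdonin26}. A single spectrum suffices for uniform edges with rationally independent lengths \citep{gutkin}. Recovery from one observation point with an uncontrolled source is known on an unbranched domain, when the source is an initial condition \citep{feizmohammadi} or a white noise that is itself recorded \citep{blasten}.

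We prove that conductance noise overcomes the obstruction, with one electrode and no access to the input. We assume a passive membrane with uniform time constant, finitely many synapses with analytic kernels and reversal potentials away from rest, and a bounded input that includes some spontaneous release at each synapse (assumptions (A1)--(A3) below). The somatic cumulants then determine every synapse and the transfer impedances between synapses, up to the unit of conductance. For Poisson input they also determine every rate function. If each dendritic tip carries a synapse, they determine the tree.

The proof rests on the observation that a synapse acts as a voltmeter. At its onset, the response to a spike is proportional to the local driving force, so comparing it with the response from rest cancels both the unknown kernel and the unknown cable. The dependence on driving force is also the basis of the voltage jump method \citep{hausser}, and the influence of location on synaptic summation has long been known \citep{rall64,koch}. Nonlinear interactions have been used to solve other inverse problems \citep{kurylev}, and bilinear systems can be identified from known pulses \citep{sontag}. The additional difficulty here is that nobody tells us when a spike arrives or which synapse receives it, and different synapses may give identical responses. Both pieces of information must be extracted from the law of the recording.

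We first define the model (Sec.~\ref{sec:model}) and show how spikes probe the dendritic potential (Sec.~\ref{sec:probe}). The identification theorem is stated and proved in Sec.~\ref{sec:exact}. We then apply it to dendritic morphology, noisy recordings and parameter estimation (Sec.~\ref{sec:application}). Facts about the forward problem are proved in the Appendix.

\section{Model of Filtered Shot Noise on a Tree}
\label{sec:model}

This section sets up the cable model and lists our assumptions. It also collects the properties of the impedances and of the response that are used later.

The neuron is a finite metric tree $\T$, possibly a single point, with soma $x_0\in\T$. The distance $r(x,y)$ is the axial resistance between $x$ and $y$. The leak conductance is a finite measure $m$ with full support, and the capacitance is $\tau m$ for a constant $\tau>0$. This allows arbitrary taper, and an atom of $m$ can represent a lumped soma. There are $K\geq1$ synapses, each with a site $x_k$, a reversal potential $E_k$ and a kernel $g_k$. With potentials measured from rest,
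\begin{align}
m\left(\tau\,\partial_tV+V\right)&=\partial_r^2V+\sum_{k=1}^K\left(E_k-V\right)G_k(t)\,\delta_{x_k},
&G_k(t)&=\sum_{(k,s)\in\xi}g_k(t-s).\label{eq:cable}
\end{align}
Here $(k,s)\in\xi$ means that synapse $k$ receives a spike at time $s$. The equation is understood weakly on $H^1(\T)$, so tips are sealed and current is conserved at branch points. A finite input starts from rest. For an input with infinite past, $V$ is the limit obtained by moving the onset of the input to $-\infty$. We observe only $V_t\equiv V(x_0,t)$. The model of Ref.~\citep{brigham} corresponds to one point and one synapse.

The following assumptions are in force throughout.
\begin{itemize}
\item[(A1)] Each $g_k$ vanishes for $t\leq0$ and is positive for $t>0$. It extends holomorphically from $(0,\infty)$ to a sector $\Sigma=\{|\arg t|<\alpha\}$, where $|g_k(t)|\leq Ce^{-\gamma\re t}$. We may take $0<\alpha<\pi/2$ and $0<\gamma<1/\tau$.
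\item[(A2)] Each $E_k$ is nonzero, and the triples $(x_k,E_k,g_k)$ are distinct.
\item[(A3)] There are independent PPPs $\xi^0,\xi^1$ on $\{1,\ldots,K\}\times\mathbb{R}$ with $\xi^0\subset\xi\subset\xi^0\cup\xi^1$. At each synapse, $\xi^1$ has constant rate $\lambda^1$, while $\xi^0$ has rate $\lambda^0>0$ on a bounded set $\mathcal{S}$ of positive measure and rate zero elsewhere.
\end{itemize}
Exponential, alpha and bi-exponential kernels satisfy (A1). The second part of (A2) only means that identical synapses at one site are counted once. By \emph{Poisson input} we mean independent PPPs with bounded rates $\lambda_k(t)$ that are all positive on a common set of positive measure. Such input satisfies (A3). By thinning, so does any correlated input whose conditional intensities are bounded above, and bounded away from zero on $\mathcal{S}$.

Let $Z_{xy}(t)$ be the potential at $x$ produced by a unit charge at $y$ when no synapse is active. We write $Z_{ik}$ for $Z_{x_ix_k}$ and denote Laplace transforms by a hat. Eq.~\eqref{eq:cable} takes the integral form \citep{koch}
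\begin{align}
V(x,t)=\sum_{k=1}^K\int_{-\infty}^tZ_{xx_k}(t-s)\,G_k(s)\left(E_k-V(x_k,s)\right)ds.\label{eq:volterra}
\end{align}

\begin{lemma}[Appendix~\ref{app:z}]\label{lem:z}
We have $Z_{xy}=Z_{yx}\geq0$, and the following hold.
\begin{itemize}
\item[(a)] For $p\geq0$, $0<\hZ_{xy}\leq\hZ_{yy}$, with equality only if $x=y$. Also $\hZ_{xy}\hZ_{yz}\leq\hZ_{xz}\hZ_{yy}$, and $\hZ_{yy}\to0$ as $p\to\infty$.
\item[(b)] $\hZ_{xy}$ is meromorphic. Its rightmost pole is $-1/\tau$, with residue $1/(\tau m(\T))$ for all $x,y$.
\item[(c)] $\hZ_{xx}+\hZ_{yy}-2\hZ_{xy}\to r(x,y)$ as $p\to-1/\tau$.
\end{itemize}
\end{lemma}

We describe a finite input by a \emph{word} $w=k_1\cdots k_n$ of synapse labels and by gaps $\Delta\in[0,\infty)^n$. Synapse $k_j$ receives a spike at time $\Delta_1+\cdots+\Delta_{j-1}$, and $V_w(x;\Delta)$ is the potential at $x$ at time $\Delta_1+\cdots+\Delta_n$. Coincident spikes are counted with multiplicity.

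\begin{lemma}[Appendix~\ref{app:v}]\label{lem:v}
Let $x\in\{x_0,\ldots,x_K\}$. Suppose that the spike times satisfy $\sum_{s\leq t}e^{\gamma s}<\infty$ for all $t$, as they do almost surely under (A3).
\begin{itemize}
\item[(a)] $V(x,\cdot)$ is continuous, and $|V|$ is at most the largest $|E_k|$ among the synapses that receive a spike.
\item[(b)] Deleting spikes changes $V(x,t)$ by at most $C\sum e^{-\gamma(t-s)}$, the sum running over the deleted times $s\leq t$.
\item[(c)] $V(x,\cdot)$ is real analytic away from the spike times. Each $V_w(x;\cdot)$ is continuous on $[0,\infty)^n$ and real analytic on $(0,\infty)^n$.
\end{itemize}
\end{lemma}

Since $V_t$ is bounded and continuous, its joint cumulants $\langle\langle V_{t_1}\cdots V_{t_n}\rangle\rangle$ determine its law.

\section{Spikes as Probes of the Dendritic Potential}
\label{sec:probe}

We now show that the somatic response to a spike reveals the potential at the synapse that receives it. We deduce that every spike leaves a singularity in the trace, and we give a test for two synapses to be the same.

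Define the somatic response and the normalized local potentials by
\begin{align*}
\Phi_w(\Delta)&=V_w(x_0;\Delta),&U_w^l(\Delta)&=V_w(x_l;\Delta)/E_l.
\end{align*}

\begin{lemma}\label{lem:probe}
For every word $w$, every $\Delta$ and every synapse $l$,
\begin{align}
1-U_w^l(\Delta)=\lim_{p\to\infty}\frac{1}{\hat\Phi_l(p)}\int_0^\infty e^{-pt}\left(\Phi_{wl}(\Delta,t)-\Phi_w(\Delta_1,\ldots,\Delta_{n-1},\Delta_n+t)\right)dt.\label{eq:probe}
\end{align}
\end{lemma}

\begin{proof}
Take any input as in Lemma~\ref{lem:v} with no spike after time $0$, and call its potential $V^-$. Adding the spike $(l,0)$ gives a potential $V^+$ and conductances $G_j^+$, which are bounded by some $B$ on $t>0$. Put
\begin{align*}
W_i&=V^+(x_i,\cdot)-V^-(x_i,\cdot),&D&=E_l-V^-(x_l,\cdot),&F&=g_lD.
\end{align*}
Subtracting the two versions of Eq.~\eqref{eq:volterra} gives
\begin{align*}
W_i=Z_{il}*F-\sum_{j=1}^KZ_{ij}*(G_j^+W_j),\qquad 0\leq i\leq K.
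\end{align*}
For $p>0$ let $A=\widehat{|F|}(p)$ and $R=\max_{j\geq1}\widehat{|W_j|}(p)/\hZ_{jl}(p)$, and write $\zeta=\sum_{i=0}^KZ_{ii}$. By Lemma~\ref{lem:z}(a), the absolute value of the sum above has Laplace transform at most
\begin{align*}
BR\sum_j\hZ_{ij}\hZ_{jl}\leq BR\,\hat\zeta\,\hZ_{il}.
\end{align*}
Hence $R\leq A+B\hat\zeta R$. Since $\hat\zeta\to0$, we have $R\leq2A$ for large $p$. Taking $i=0$,
\begin{align}
\hat W_0=\hZ_{0l}\,\bigl(\hat F+o(A)\bigr)\qquad\text{as }p\to\infty.\label{eq:onset}
\end{align}
The probability densities $e^{-pt}g_l(t)/\hat g_l(p)$ concentrate at $t=0$, and $D$ is bounded and continuous. Therefore $\hat W_0/(\hZ_{0l}\hat g_l)\to D(0)$. For the empty input this reads $\hat\Phi_l/(\hZ_{0l}\hat g_l)\to E_l$. The ratio of the two limits is Eq.~\eqref{eq:probe}.
\end{proof}

\begin{lemma}\label{lem:visible}
Almost surely, the spike times are exactly the times at which $V_t$ is not real analytic.
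\end{lemma}

\begin{proof}
Almost surely no two spikes coincide. By Lemma~\ref{lem:v}(c), we need only show that $V_t$ is not analytic at a spike, which we take to be $(l,0)$. Use the notation above, with $V^-$ generated by the earlier spikes. Then $V^-$ is analytic on some interval $(-\epsilon,\infty)$. If $V_t$ were analytic at $0$, then $W_0$ would vanish near $0$, and hence on $(0,\infty)$.

On the other hand, $D$ is analytic on $(-\epsilon,\infty)$ and tends to $E_l\neq0$ by Lemma~\ref{lem:v}(b). It therefore has a constant nonzero sign on some interval $(0,\eta)$. This gives $|\hat F|/A\to1$, and Eq.~\eqref{eq:onset} shows that $W_0$ is not zero.
\end{proof}

A single spike at synapse $k$ produces the current $E_kJ_k$, where $J_k=g_k(1-U_k^k)$. By Lemma~\ref{lem:v}(a), $J_k\geq0$, and $J_k(t)>0$ for small $t>0$. Thus $\hat J_k>0$, and Eq.~\eqref{eq:volterra} gives
\begin{align}
\hat\Phi_k&=E_k\,\hZ_{0k}\,\hat J_k,&\hat U_k^l&=\frac{E_k}{E_l}\,\hZ_{lk}\,\hat J_k.\label{eq:single}
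\end{align}

\begin{lemma}\label{lem:separate}
If two synapses $a,b$ of one neuron satisfy $\Phi_a=\Phi_b$ and $U_a^a=U_a^b$, then $a=b$.
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:single}, $\hZ_{aa}/E_a=\hZ_{ba}/E_b$. The residues at $-1/\tau$ give $E_a=E_b$, and then Lemma~\ref{lem:z}(a) gives $x_a=x_b$. Now $\Phi_a=\Phi_b$ implies $J_a=J_b$ and $U_a^a=U_b^b$. So $g_a=g_b$ near $0$, hence everywhere, and (A2) applies.
\end{proof}

\section{Exact Identification}
\label{sec:exact}

This section contains the main theorem. We compare two neurons, which may differ in every respect, and mark the second with primes. Dividing Eq.~\eqref{eq:cable} by a constant does not change $V$, so the unit of conductance cannot be identified. For the synapses and their impedances, this is the only ambiguity.

\begin{theorem}\label{thm:main}
Let two neurons and their inputs satisfy (A1)--(A3), and suppose that their somatic potentials have the same joint cumulants of all orders at all times. Then $K'=K$ and $\tau'=\tau$, and there are a constant $c>0$ and a permutation $\pi$ such that, for $1\leq k,l\leq K$,
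\begin{align}
E'_{\pi k}&=E_k,&g'_{\pi k}&=c\,g_k,&Z'_{\pi k,\pi l}&=Z_{kl}/c,&Z'_{0,\pi k}&=Z_{0k}/c.\label{eq:main}
\end{align}
If both inputs are Poisson, $\pi$ can be chosen so that also $\lambda'_{\pi k}=\lambda_k$ almost everywhere. In that case these conditions are necessary and sufficient for equality of the cumulants.
\end{theorem}

Sufficiency follows from Eq.~\eqref{eq:volterra}. Necessity is proved in the next four subsections. The two somatic potentials have the same law. By the gluing lemma for Polish spaces, we may therefore realize both neurons, with their auxiliary PPPs, on one probability space in such a way that $V_t=V'_t$ for all $t$. By Lemma~\ref{lem:visible}, the two inputs then have the same spike times, though we do not yet know how their labels are related.

\subsection{From Statistics to Responses}

We say that words $w$ and $w'$ of equal length \emph{match}, and write $w\sim w'$, if $\Phi_w=\Phi'_{w'}$. Matches are found by conditioning on long silent periods.

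\begin{lemma}\label{lem:match}
Fix $n$. For large $T$, let $A_T$ be an event of probability at least $e^{-CT}$ on which exactly $n$ spikes fall in $[-T,T]$. Suppose that the conditional law of their times is absolutely continuous, has bounded support and does not depend on $T$. Let $w,w'$ be the words that these spikes spell in the two neurons. Then $P(w\sim w'\mid A_T)\to1$. Moreover, every word of either neuron has a match.
\end{lemma}

\begin{proof}
Choose $\gamma$ valid for both neurons, and let $S_T=\sum e^{\gamma(s+T)}$, summed over the spike times $s<-T$. By (A3) and the formula for the expectation of a random product (see Appendix A of Ref.~\citep{brigham}),
\begin{align*}
\left\langle e^{S_T}\right\rangle\leq\exp\left(K(\lambda^0+\lambda^1)\int_0^\infty\bigl(e^{e^{-\gamma u}}-1\bigr)\,du\right)<\infty.
\end{align*}
Hence $P(S_T>T^2\mid A_T)\to0$. Let $\Delta_1,\ldots,\Delta_{n-1}$ be the gaps between the $n$ spikes, and draw $\Delta_n$ independently and uniformly from $(0,1)$. Compare the two equal traces at time $\Delta_n$ after the last of these spikes. For large $T$, on $A_T\cap\{S_T\leq T^2\}$, Lemma~\ref{lem:v}(b) gives
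\begin{align*}
|\Phi_w(\Delta)-\Phi'_{w'}(\Delta)|\leq CT^2e^{-\gamma T/2}.
\end{align*}
Let $\eta(\Delta)$ be the minimum of $|\Phi_v(\Delta)-\Phi'_{v'}(\Delta)|$ over the finitely many pairs of length $n$ that do not match. By analyticity, $\eta>0$ almost everywhere. The conditional law of $\Delta$ is fixed and absolutely continuous, so $P(\eta(\Delta)\leq CT^2e^{-\gamma T/2}\mid A_T)\to0$. This proves the first claim.

For a given word $w$, let $A_T$ be the event that $\xi^0$ spells $w$ and that $\xi^1$ has no point in $[-T,T]$. The first claim shows that $w$ has a match. The roles of the two neurons can be exchanged.
\end{proof}

Suppose that $k_1\cdots k_n\sim k'_1\cdots k'_n$. Setting $\Delta_n=0$ removes the last letter. Letting $\Delta_1\to\infty$ removes the first, by Lemma~\ref{lem:v}(b). So every block $v$ of consecutive letters matches the corresponding block $v'$.

Now let $j$ be any position after such a block. Apply Eq.~\eqref{eq:probe} to the letters from the start of $v$ to position $j$, and set to zero the gaps that follow the letters strictly between $v$ and $j$. These letters then arrive at the moment of observation and have no effect. We obtain
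\begin{align}
U_v^{k_j}={U'}_{v'}^{\,k'_j}\qquad\text{for every position $j$ after the block $v$.}\label{eq:inherit}
\end{align}

\subsection{Synaptic Labels}

Eq.~\eqref{eq:inherit} relates letters that are far apart, and this forces a match to be a relabeling. Call a bijection $\pi$ between the synapses of the two neurons \emph{admissible} if
\begin{align}
\Phi'_{\pi k}&=\Phi_k,&{U'}_{\pi k}^{\,\pi l}&=U_k^l\qquad\text{for all }k,l.\label{eq:admissible}
\end{align}
Call a word of the first neuron \emph{rich} if it can be cut into more than $(K')^K$ blocks, each containing every letter.

\begin{lemma}\label{lem:labels}
We have $K=K'$. If $k_1\cdots k_n$ is rich and matches $k'_1\cdots k'_n$, there is an admissible $\pi$ with $k'_j=\pi k_j$ for all $j\geq2$.
\end{lemma}

\begin{proof}
In each block choose one occurrence of every letter. Reading the primed letters at these positions gives a map from $\{1,\ldots,K\}$ to $\{1,\ldots,K'\}$. Two blocks give the same map $\pi$. Eq.~\eqref{eq:inherit}, with $k$ in the earlier block and $l$ in the later one, shows that $\pi$ satisfies Eq.~\eqref{eq:admissible}. If $\pi k=\pi l$, then $\Phi_k=\Phi_l$ and $U_k^k=U_k^l$, so $k=l$ by Lemma~\ref{lem:separate}. Since rich words have matches, $K\leq K'$. By symmetry $K=K'$, and $\pi$ is admissible.

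Fix a position $j$ and put $a=\pi k_j$ and $b=k'_j$, so that $\Phi'_a=\Phi'_b$. If $j$ lies after the earlier block, Eq.~\eqref{eq:inherit} gives ${U'}_a^{\,b}=U_{k_j}^{k_j}={U'}_a^{\,a}$. Hence $a=b$.

Otherwise $j$ lies before the later block, and Eq.~\eqref{eq:inherit} gives
\begin{align}
{U'}_b^{\,l}={U'}_a^{\,l}\qquad\text{for all }l.\label{eq:samefield}
\end{align}
By Eq.~\eqref{eq:single} and Lemma~\ref{lem:z}(a), the Laplace transform of $E'_l{U'}_a^{\,l}$ is largest in absolute value exactly when $x'_l=x'_a$. Thus $x'_a=x'_b$. If $j\geq2$, apply in turn Eq.~\eqref{eq:inherit}, Eq.~\eqref{eq:admissible}, and Eq.~\eqref{eq:samefield} for the first position:
\begin{align*}
{U'}_{k'_1}^{\,b}=U_{k_1}^{k_j}={U'}_{\pi k_1}^{\,a}={U'}_{k'_1}^{\,a}.
\end{align*}
The outer terms are one nonzero potential divided by $E'_b$ and by $E'_a$. So $E'_a=E'_b$, whence ${U'}_a^{\,a}={U'}_a^{\,b}$, and again $a=b$.
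\end{proof}

\subsection{Impedances, Kernels and Reversal Potentials}

We prove Eq.~\eqref{eq:main} for every admissible $\pi$. For $p>0$ put $z_k=\hZ_{0k}/E_k$ and $z_{kl}=\hZ_{kl}/(E_kE_l)$. The unknown current cancels from the ratio $\hat U_k^l/\hat\Phi_k=z_{kl}/z_k$. Since $z_{kl}=z_{lk}$, Eq.~\eqref{eq:admissible} gives
\begin{align}
\frac{z'_{\pi k}}{z_k}=\frac{z'_{\pi k,\pi l}}{z_{kl}}=\frac{z'_{\pi l}}{z_l}\equiv f(p)>0\qquad\text{for all }k,l.\label{eq:f}
\end{align}
The function $f$ does not depend on $\pi$, because $f^K=\prod_kz'_{kk}/\prod_kz_{kk}$. It represents a filter that might be traded between the cable and the kernels. We show that it is constant by driving one synapse to saturation.

Apply Lemmas~\ref{lem:match} and \ref{lem:labels} to a rich word followed by a long run of the letter $1$. Some admissible $\pi$ occurs for arbitrarily long runs. With $a=\pi1$, Eq.~\eqref{eq:inherit} shows that any finite train at synapse $1$ gives the same normalized local potential as the same train at synapse $a$.

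Let $Q$ be either $g_1$ or $g_1+g_1(\cdot-s)$ with $s>0$, and form $Q'$ from $g'_a$ in the same way. Repeat each spike $n$ times, and let $u_n$ be the common normalized local potential. The normalized currents $j_n=nQ(1-u_n)$ and $j'_n=nQ'(1-u_n)$ are nonnegative and satisfy
\begin{align}
\hat u_n&=\hZ_{11}\,\hat\jmath_n=\hZ'_{aa}\,\hat\jmath'_n,&Q\,j'_n&=Q'j_n.\label{eq:burst}
\end{align}
Since $|u_n|\leq1$, we have
\begin{align*}
0\leq\int_0^\infty e^{-pt}\,Q\,(1-u_n)\,dt\leq\frac{1}{np\,\hZ_{11}}.
\end{align*}
As $Q>0$, it follows that $u_n\to1$ locally in measure, and so $\hat u_n\to1/p$. By the continuity theorem for Laplace transforms, $j_n\,dt$ and $j'_n\,dt$ converge vaguely to measures $\nu$ and $\nu'$ on $[0,\infty)$, with transforms $1/(p\hZ_{11})$ and $1/(p\hZ'_{aa})$. These limits do not depend on the choice of $Q$.

Put $\rho=g'_a/g_1$ and pass to the limit in the last identity of Eq.~\eqref{eq:burst}. The first choice of $Q$ gives $\nu'=\rho\,\nu$ on $(0,\infty)$. Subtracting the limit for the first choice from that for the second gives $\nu'=\rho(\cdot-s)\,\nu$ on $(s,\infty)$. Therefore $\rho(t-s)=\rho(t)$ whenever $0<s<t$ and $t$ lies in the support of $\nu$. This support is unbounded, since $\nu$ is locally finite and $\hat\nu(p)\to\infty$ as $p\to0$. So $\rho$ is constant. Eq.~\eqref{eq:burst} now gives $\hZ'_{aa}=\hZ_{11}/\rho$, and $f$ is constant.

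Return to any admissible $\pi$ and put $e_k=E'_{\pi k}/E_k$. Eq.~\eqref{eq:f} gives $\hZ'_{0,\pi k}=fe_k\hZ_{0k}$ and $\hZ'_{\pi k,\pi k}=fe_k^2\hZ_{kk}$. By Lemma~\ref{lem:z}(b), the poles give $\tau'=\tau$ and the residues give $fe_k=fe_k^2$. Thus $e_k=1$, and the impedances satisfy Eq.~\eqref{eq:main} with $c=1/f$. Finally, Eq.~\eqref{eq:single} gives $J'_{\pi k}=cJ_k$. Hence $g'_{\pi k}=cg_k$ near $0$, and everywhere by analyticity.

\subsection{Presynaptic Rates}

Let both inputs be Poisson, and let $I\supset\mathcal{S}$ be a bounded interval. The inputs have the same spike times, so they have the same mean number $\Lambda$ of spikes in $I$. Let $A_T$ be the event that there are $n$ spikes in $I$ and no others in $[-T,T]$. Given $A_T$, the unordered spikes of the first neuron form an independent sample with density $\lambda_k(t)/\Lambda$ on $\{1,\ldots,K\}\times I$. The same holds for the second neuron with $\lambda'_k$.

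By Lemma~\ref{lem:match} we can choose $T=T(n)$ so that the two words match with conditional probability tending to one as $n\to\infty$. The first word is also rich with probability tending to one. To see this, cut $I$ into $K^K+1$ intervals that each meet $\mathcal{S}$ in positive measure. By Lemma~\ref{lem:labels}, the two samples then differ by an admissible permutation, apart from at most one spike.

The empirical distribution functions of both samples converge uniformly in probability, by the Glivenko--Cantelli theorem. There are finitely many permutations, so one admissible $\pi$ satisfies $\lambda'_{\pi k}=\lambda_k$ almost everywhere on $I$. As $I$ increases to $\mathbb{R}$ along a sequence, some $\pi$ occurs infinitely often. This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Application to Neuronal Dendrites}
\label{sec:application}

We draw three consequences of Theorem~\ref{thm:main}. The first is the recovery of the dendritic tree. The second concerns measurement noise and single recordings. The third is a convergence rate for estimation from finitely many cumulants.

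\subsection{Dendritic Morphology}

\begin{theorem}\label{thm:tree}
Under the hypotheses of Theorem~\ref{thm:main}, there is a bijection between the subtrees spanned by the synaptic sites that sends $x_k$ to $x'_{\pi k}$ and divides distances by $c$. Suppose that in both neurons every tip other than the soma carries a synapse. Then this map extends to a bijection $\T\to\T'$ that sends $x_0$ to $x'_0$, and under which $r'=r/c$ and $m'=cm$.
\end{theorem}

For a cable of diameter $d$ and physical length $\ell$, with uniform material constants, $dr\propto d^{-2}\,d\ell$ and $dm\propto d\,d\ell$. The pair $(r,m)$ therefore gives the branching pattern, all diameters up to one common factor, and all lengths up to another.

Once the impedances are known, the proof is an adaptation of leaf peeling \citep{yurko,avdoninkurasov}. To allow general $m$ we use Krein's theorem \citep{kac,kotani}. A \emph{string} is a locally finite measure $m$ on $[0,L)$, with $0<L\leq\infty$. For $q>0$, let $\varphi$ and $\chi$ solve $\partial_r^2u=q\,m\,u$ with value and slope $(1,0)$ and $(0,1)$ at $0^-$. The input impedance of the string is $h(q)=\lim_{r\to L}\chi/\varphi$. Krein's theorem states that this is a bijection from strings onto the nonzero functions
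\begin{align*}
h(q)=b+\int_{[0,\infty)}\frac{\sigma(d\mu)}{\mu+q},\qquad b\geq0,\quad\sigma\geq0,\quad\int\frac{\sigma(d\mu)}{1+\mu}<\infty,
\end{align*}
together with $h=\infty$ for the infinite massless string. A sealed cable is a string continued to infinity without mass. By Eq.~\eqref{eq:modes}, the input impedance of any tree has this form, with $q=1+p\tau$. A cable $[0,\ell)$ that ends in a load of impedance $h_1$, whether a string or a tree, has input impedance
\begin{align}
h=\frac{\chi(\ell)+h_1\,\partial_r\chi(\ell^-)}{\varphi(\ell)+h_1\,\partial_r\varphi(\ell^-)}.\label{eq:load}
\end{align}
We may thus replace a tree load by its equivalent string. It follows that \emph{$h$ and $\ell$ determine both $m$ on $[0,\ell)$ and the load $h_1$.}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Rescale and relabel so that $c=1$ and $\pi$ is the identity. By Lemma~\ref{lem:z}(c), the distances between synaptic sites agree. These distances determine the spanned subtree up to isometry \citep{buneman}, which proves the first claim. We identify the two spanned subtrees.

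Let $y_0$ be the point of this subtree nearest to the soma. Then
\begin{align*}
r(y_0,x_k)-r(y_0,x_l)=\lim_{p\to-1/\tau}\bigl(\hZ_{kk}-2\hZ_{0k}-\hZ_{ll}+2\hZ_{0l}\bigr).
\end{align*}
Any two points of the subtree lie on a path between two sites, so these differences determine $y_0$. Under the hypothesis on tips, $\T$ is the union of the subtree and the segment $[y_0,x_0]$.

Take as vertices $y_0$ and the tips and branch points of the subtree, and orient the edges away from the soma. For a vertex $v$, let $h_v$ be the input impedance at $v$ after everything strictly beyond $v$ has been removed. We show, working inward, that $h_v=h'_v$ and that $m=m'$ strictly beyond $v$. If nothing lies beyond $v$, then $v$ is a site $x_k$ and $h_v=\hZ_{kk}$.

Suppose that the claim holds for all children $v_1,\ldots,v_n$ of a vertex $y$. Each $h_{v_i}$ is the impedance of the cable $[v_i,y)$, of known length, loaded by the rest of the tree. By the conclusion drawn from Eq.~\eqref{eq:load}, $m=m'$ on $[v_i,y)$ and the loads agree. In particular, the admittance $Y_i$ at $y$ of the whole branch through $v_i$ agrees in the two neurons. The load seen from $v_1$ has admittance $1/h_y+\sum_{i\geq2}Y_i$, so $h_y=h'_y$.

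The induction ends with $h_{y_0}$, the impedance of the sealed cable $[y_0,x_0]$. By Krein's theorem it determines the measure on this cable. It also determines its length, because $m$ has full support.
\end{proof}

\subsection{Noisy and Single Recordings}

\begin{corollary}
Theorems~\ref{thm:main} and \ref{thm:tree} retain their uniqueness conclusions if each potential is recorded with independent, additive, centered Gaussian noise of unknown covariance, white noise included. If the input is Poisson with constant rates and the noise is stationary and ergodic, the required cumulants are almost surely determined by one trace of infinite duration.
\end{corollary}

\begin{proof}
Integrating the recording against a test function gives $X+\epsilon$, where $X$ is bounded and $\epsilon$ is Gaussian with some variance $s^2$. Then $\ln\langle e^{u(X+\epsilon)}\rangle=s^2u^2/2+O(|u|)$. This determines $s^2$, and hence the law of $X$. Varying the test function gives the law of $V_t$.

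For constant rates, $V_t$ is a function of a homogeneous PPP that commutes with time shifts, so it is mixing. Its sum with an independent ergodic noise is ergodic. The ergodic theorem then gives all joint moments for a countable dense family of test functions.
\end{proof}

\subsection{Parameter Estimation}

Fix a rooted combinatorial tree with at least one edge. Place one synapse at each of $K$ distinct vertices, including every vertex of degree at most two other than the root. Each edge is a cylinder with resistance $r_e$ and uniformly distributed leak $m_e$. The root is a lumped soma of unit capacitance, which fixes the factor $c$. The kernels are either all exponential, $h_ke^{-t/\tau_k}$, or all alpha functions, $h_k\,t\,e^{-t/\tau_k}$. The Poisson rates are positive constants on the intervals of a fixed finite partition of $[0,1]$, and vanish elsewhere.

The parameter $\theta$ lists $\tau$, $r_e$, $m_e$, $h_k$, $\tau_k$, $E_k$ and the values of the rates. It ranges over the open set $\Omega$ where the $E_k$ are nonzero and the other entries are positive. Let $\Gamma$ be the finite group of automorphisms of the tree that preserve the root and the set of sites. It permutes the entries of $\theta$, and we put $\operatorname{dist}(\theta,\theta')=\min_{\sigma\in\Gamma}|\theta'-\sigma\theta|$. The map in Theorem~\ref{thm:tree} preserves the soma, the sites and the branch points, so it sends vertices to vertices. Hence two parameters give the same law exactly when $\operatorname{dist}(\theta,\theta')=0$.

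Integrate $V_t$ over the bins of width $2^{-n}$ that tile $[0,n]$. Let $\kappa_n(\theta)$ be the vector of joint cumulants of these integrals up to order $n$.

\begin{theorem}\label{thm:estimate}
Let $\Theta\subset\Omega$ be a compact box with nonempty interior. There are $n$, $C$ and $\beta>0$ such that
\begin{align}
\operatorname{dist}(\theta,\theta')\leq C\,|\kappa_n(\theta)-\kappa_n(\theta')|^\beta\qquad\text{for all }\theta,\theta'\in\Theta.\label{eq:holder}
\end{align}
Suppose that the bin integrals of $N$ independent traces are observed with independent additive noise, whose law is known and has finite moments. Subtract the noise cumulants from the sample cumulants, and let $\theta_N\in\Theta$ minimize the distance of $\kappa_n$ to the result. Then, in probability, $\operatorname{dist}(\theta_N,\theta)$ is $O(N^{-\beta/2})$ for every true value $\theta\in\Theta$, and $O(N^{-1/2})$ for almost every $\theta\in\Theta$.
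\end{theorem}

\begin{proof}
Each $\kappa_n$ is real analytic on $\Omega$ (Appendix~\ref{app:theta}) and is a linear function of $\kappa_{n+1}$. Together they determine the law of $V_t$. The ring of germs of real analytic functions along a compact box is Noetherian \citep{frisch}. So the ideal generated on $\Theta\times\Theta$ by the entries of all the differences $\kappa_n(\theta)-\kappa_n(\theta')$ is finitely generated. For some $n$, therefore, $\kappa_n(\theta)=\kappa_n(\theta')$ implies $\operatorname{dist}(\theta,\theta')=0$.

The {\L}ojasiewicz inequality \citep{bierstone} states that if $F,H$ are analytic near a compact box, and $H$ vanishes at the zeros of $F$ in the box, then $|H|\leq C|F|^b$ there for some $b>0$. Taking $F=|\kappa_n(\theta)-\kappa_n(\theta')|^2$ and $H=\prod_{\sigma\in\Gamma}|\theta'-\sigma\theta|^2$ gives Eq.~\eqref{eq:holder}.

The sample cumulants have error $O(N^{-1/2})$ in probability. By the choice of $\theta_N$, so does $\kappa_n(\theta_N)$, and the first rate follows. Since $\kappa_n$ is finite-to-one on $\Theta$, the constant rank theorem shows that its derivative is injective at some interior point. By analyticity it is injective almost everywhere. Near such a point $\kappa_n$ has a Lipschitz left inverse. Since $\kappa_n$ is invariant under $\Gamma$, the second rate follows.
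\end{proof}

\section{Discussion}

Under (A1)--(A3), the somatic noise of a passive neuron determines its synapses and their mutual impedances up to scale, and for Poisson input it determines all presynaptic rates. With a synapse at each tip it determines the tree. The synapses supply the distant sources and the distant voltmeters that classical inverse results on trees require the experimenter to provide.

The multiplicative character of the noise is essential. Consider a trunk that ends in two identical branches, with identical synapses of rates $\lambda_1$ and $\lambda_2$ at their tips. Replace the two branches by one with half the resistance and twice the leak, carrying one such synapse of rate $\lambda_1+\lambda_2$. A current injected at the soma produces the same potential at all three tips, so the three impedances $Z_{0k}$ coincide. If $E_k-V$ is replaced by $E_k$ in Eq.~\eqref{eq:cable}, the two somatic potentials are the same shot noise process. With conductances they differ, by Theorem~\ref{thm:main}. Merging two identical branches that carry no synapse changes nothing in Eq.~\eqref{eq:main}, so the hypothesis on tips in Theorem~\ref{thm:tree} cannot simply be dropped.

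Two assumptions are less restrictive than they appear. A shunting synapse with $E_k=0$ satisfies (A2) once a small holding current $i$ is applied at the soma, since this replaces $E_k$ by $E_k-i\hZ_{0k}(0)$. For Poisson input, independent quantal amplitudes with finitely many values are covered by placing several synapses at one site.

Other limits are real. We have not treated voltage-gated channels, nonanalytic kernels, continuous amplitude distributions or exactly synchronous spikes. The proof of Theorem~\ref{thm:main} uses rare inputs and analytic continuation, and is not a practical algorithm. The constants $n$, $C$ and $\beta$ in Theorem~\ref{thm:estimate} are not explicit. How many traces are needed to resolve a branch at a given electrotonic distance remains open.

\appendix
\section*{Appendix}

\section{Transfer Impedances}
\label{app:z}

Put $\mathcal{E}_q(u,\psi)=\int\partial_ru\,\partial_r\psi\,dr+q\int u\psi\,dm$. For $q>0$ this is an equivalent scalar product on $H^1(\T)$. That space embeds compactly in $C(\T)$, and injectively and densely in $L^2(m)$. So $\mathcal{E}_1$ has an eigenbasis $\phi_n$, orthonormal in $L^2(m)$, with discrete eigenvalues $1=\mu_0<\mu_1\leq\cdots$ and $\phi_0=m(\T)^{-1/2}$. Point evaluation is continuous on $H^1(\T)$, so $\sum_n\phi_n(x)^2/\mu_n<\infty$. We have
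\begin{align}
Z_{xy}(t)&=\frac1\tau\sum_ne^{-\mu_nt/\tau}\phi_n(x)\phi_n(y),&\hZ_{xy}(p)&=\sum_n\frac{\phi_n(x)\phi_n(y)}{\mu_n+p\tau}.\label{eq:modes}
\end{align}
This proves symmetry, part (b) of Lemma~\ref{lem:z} and the limit in part (a). It also shows that $Z_{ik}$ is holomorphic for $\re t>0$, with $|Z_{ik}(t)|\leq\zeta(\re t)$. The function $\zeta=\sum_iZ_{ii}$ is decreasing, and $\hat\zeta(p)<\infty$ for $p>-1/\tau$. The inequality $Z\geq0$ is proved in Appendix~\ref{app:v}.

Let $p\geq0$ and $q=1+p\tau$. The function $u=\hZ_{\cdot y}$ satisfies $\mathcal{E}_q(u,\psi)=\psi(y)$. Testing with its negative part gives $u\geq0$. Along a path leaving $y$, the current $-\partial_ru$ equals $q\int u\,dm$ taken over the part of the tree lying beyond. So $u$ is nonincreasing along such paths, and $-\partial_ru\leq q\,m(\T)\,u$. Since $u(y)>0$, the function $u$ is positive, and hence strictly decreasing along these paths.

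Next let $u=\hZ_{\cdot z}\hZ_{yy}-\hZ_{\cdot y}\hZ_{yz}$. Then $u(y)=0$, and $\mathcal{E}_q(u,\psi)=\hZ_{yy}\psi(z)$ whenever $\psi(y)=0$. Testing with the negative part of $u$ gives $u\geq0$, which completes part (a).

For part (c), the term $n=0$ cancels from $\hZ_{\cdot x}-\hZ_{\cdot y}$. As $q\to0$ this difference converges in $H^1(\T)$ to a solution of $\mathcal{E}_0(u,\psi)=\psi(x)-\psi(y)$. Such a function has unit slope along the path from $y$ to $x$, so $u(x)-u(y)=r(x,y)$.

\section{Bounds and Analyticity of the Response}
\label{app:v}

For a finite input, Eq.~\eqref{eq:volterra} at the sites is a linear Volterra system with integrable kernel and bounded coefficients. It has a unique continuous solution, which gives the weak solution of Eq.~\eqref{eq:cable}.

We use the weak maximum principle. Let $u$ solve the cable equation from rest with locally bounded point sources, and suppose that the sources are nonpositive wherever $u$ exceeds a constant $b\geq0$. Testing with $(u-b)^+$ shows that the $L^2(m)$ norm of this function cannot increase, so $u\leq b$. This gives $Z\geq0$ and, applied to $\pm V$, the bound in Lemma~\ref{lem:v}(a).

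Let $V,\tilde V$ correspond to conductances $G,\tilde G$, and put $E_*=\max|E_k|$. The difference $W=V-\tilde V$ has sources $-G_kW+(G_k-\tilde G_k)(E_k-\tilde V)$. Let $\bar W\geq0$ be the solution with sources $2E_*|G_k-\tilde G_k|$. The maximum principle applies to $\pm W-\bar W$ with $b=0$ and gives
\begin{align}
|V-\tilde V|(x_i,\cdot)\leq2E_*\sum_kZ_{ik}*|G_k-\tilde G_k|.\label{eq:compare}
\end{align}
Since $Z_{ik}*g_k\leq Ce^{-\gamma t}$, part (b) follows. It shows that the truncations of an infinite input give locally uniformly convergent potentials. Parts (a), (b) and Eq.~\eqref{eq:volterra} pass to the limit. Eq.~\eqref{eq:compare} and dominated convergence also give the continuity of $V_w$.

For analyticity, fix $t_0$ and discard the spikes after $t_0$. The functions $v_i(z)=V(x_i,t_0+z)$ satisfy
\begin{align}
v_i(z)=P_i(z)+\sum_kz\int_0^1Z_{ik}\bigl((1-\eta)z\bigr)\,G_k(t_0+\eta z)\bigl(E_k-v_k(\eta z)\bigr)\,d\eta.\label{eq:ray}
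\end{align}
Here $P_i(z)=\sum_k\int_{-\infty}^{t_0}Z_{ik}(t_0+z-s)I_k(s)\,ds$, and $I_k=G_k(E_k-V(x_k,\cdot))$ is the synaptic current. Both $P_i$ and $G_k(t_0+\cdot)$ are bounded and holomorphic on $\Sigma$. Consider holomorphic functions on $\Sigma$ with the norm $\max_i\sup e^{-p\re z}|v_i(z)|$. The linear part of Eq.~\eqref{eq:ray} has operator norm at most $K\hat\zeta(p)\max_k\sup|G_k|/\cos\alpha$, which is less than one for large $p$. So the solution is holomorphic on $\Sigma$, and $V(x_i,\cdot)$ is analytic between spikes.

For a word of length $n$ we show by induction that $V_w(x_i;\cdot)$ is holomorphic on $\Sigma^n$ and bounded on its bounded subsets. Take $t_0$ to be the last spike and $z=\Delta_n$. With $I_k^{(j)}$ the current during the $j$-th gap,
\begin{align*}
P_i=\sum_{j<n}\sum_k\Delta_j\int_0^1Z_{ik}\bigl((1-\eta)\Delta_j+\Delta_{j+1}+\cdots+\Delta_n\bigr)\,I_k^{(j)}(\Delta_1,\ldots,\Delta_{j-1},\eta\Delta_j)\,d\eta.
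\end{align*}
By the induction hypothesis, $P_i$ is holomorphic on $\Sigma^n$ and is bounded when the first $n-1$ gaps are bounded. The conductances have the same properties, because $\Sigma$ is closed under addition. The iteration for Eq.~\eqref{eq:ray} therefore converges uniformly on bounded subsets of $\Sigma^n$. This proves part (c).

\section{Analytic Dependence on the Parameters}
\label{app:theta}

In the cylinder model, the matrix $\hZ$ on the vertices is the inverse of the nodal admittance matrix $Y_\theta(p)$. The soma contributes $p+1/\tau$ to its diagonal entry, and each edge contributes the block
\begin{align*}
\frac{L_e}{r_e\sinh L_e}\begin{pmatrix}\cosh L_e&-1\\-1&\cosh L_e\end{pmatrix},\qquad L_e=\sqrt{(1+p\tau)\,m_er_e}.
\end{align*}
Fix $\theta_0\in\Omega$ and $n$. We claim that, for $\theta$ in a complex neighborhood of $\theta_0$, the Hermitian part of $Y_\theta(i\omega)$ is at least some $b>0$ for all real $\omega$. At $\theta_0$ its quadratic form is $\mathcal{E}_1(u,\bar u)$, where $u$ is the cable solution with the given vertex values. It is therefore positive definite, and continuity settles bounded $\omega$. For large $|\omega|$, $\arg L_e$ is close to $\pm\pi/4$. The off-diagonal entries then tend to zero, each edge contributes a positive real part of order $|\omega|^{1/2}$ to the diagonal, and the soma contributes $\re(1/\tau)>0$. This proves the claim.

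Consider square integrable functions of time with one component for each vertex. Let $Y_\theta$ act as a Fourier multiplier, and let $G_\theta$ be multiplication by the conductances, cut off outside $[0,n]$. After shrinking the neighborhood we have $\re g_k\geq0$ on $[0,n]$, so $G_\theta$ is bounded and accretive for every input. Since $Y_\theta-b$ is maximal accretive, $\|(Y_\theta+G_\theta)^{-1}\|\leq1/b$. With $E$ the vector of reversal potentials, put
\begin{align*}
V_\theta=(Y_\theta+G_\theta)^{-1}G_\theta E=(1+Y_\theta^{-1}G_\theta)^{-1}\,Y_\theta^{-1}G_\theta E.
\end{align*}
The second expression shows that $V_\theta$ is holomorphic in $\theta$. The first shows that its norm is at most a constant times the number of spikes. For real $\theta$ it solves Eq.~\eqref{eq:volterra} on $[0,n]$.

Let $X_\theta$ be a product of at most $n$ bin integrals, and let $\Lambda=\sum_k\int\lambda_k$. The PPP expectation is
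\begin{align*}
\langle X_\theta\rangle=e^{-\Lambda}\sum_{j=0}^\infty\frac1{j!}\sum_{k_1,\ldots,k_j}\int_{[0,1]^j}X_\theta\bigl((k_1,s_1),\ldots,(k_j,s_j)\bigr)\prod_{i=1}^j\lambda_{k_i}(s_i)\,ds_i.
\end{align*}
Its $j$-th term is holomorphic in $\theta$ and bounded by $C^{j+1}j^n/j!$, uniformly on the neighborhood. So the moments, and with them the cumulants $\kappa_n$, are analytic.

\end{document}
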